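\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\T}{{\rm T}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bernstein Inequalities for Tailored Kernels and\\ Convergence of Least-Squares Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves convergence rates for the complete recursion of kernel policy iteration, with a least-squares critic, numerical quadrature, and an actor in a tailored native space. The main tool is a Bernstein inequality. The native norm of a Mat\'ern expansion of Sobolev order $\tau>n/2+1$ in $n$ variables is at most $Cq^{-\tau}$ times the $L^2$ norm of its derivative along a smooth, exponentially stable closed loop, where $q$ is the separation radius of the centers. No boundary condition is imposed, and the exponent is optimal. Apart from at most $n-1$ explicit values of $\tau$, this holds on any compact Lipschitz domain around the equilibrium within its basin, provided that the kernel length scale is small or the domain is robustly invariant. We then consider smooth control-affine systems with positive definite quadratic cost, and any compact sublevel set near which the optimal value function is smooth. The recursion starts from the Riccati solution, computes its own domains, and follows an explicit schedule for growing them and refining quasi-uniform centers. For nonexceptional $\tau>n+3$ and small fill distance $h$, every iterate has feedback error $O(h^{\tau-2-n/2})$ on its current sublevel set. Once its value at the origin is subtracted, it is stabilizing there and has excess cost $O(h^{2\tau-4-n}\log(1/h))$. A bounded number of quadrature nodes per center suffices.
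\end{abstract}

\section{Introduction}

Optimal feedback laws for nonlinear systems are determined by the Hamilton-Jacobi-Bellman (HJB) equation, which in practice must be solved numerically. Policy iteration (PI) replaces it by a sequence of linear first-order equations. A critic solves the current equation, and an actor differentiates the solution to obtain the next feedback. Galerkin and least-squares realizations of this idea go back to \cite{beard,abu}. One would like to choose their bases so that the accuracy of the resulting controller is guaranteed in advance.

Building on \cite{bouland}, Niu et al.\ \cite{niu} propose a general way of making that choice. The critic is sought in a span $H_N$ of kernel translates. The ranges of the critic operator $A$ and the actor operator $B$ are treated as reproducing kernel Hilbert spaces (RKHSs), whose kernels are tailored to the dynamics. The resulting error bounds concern one step of PI, and they assume that the Galerkin scheme converges. For the least-squares critic, called Method (C2), the a priori bound also assumes a Bernstein inequality between the tailored space $\calW=\mathcal R(A)$ and $L^2$. The validity of that inequality, the effect of quadrature, and the convergence rate of the whole recursion are left open there.

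These questions are not settled by chaining stepwise estimates. As explained in \cite{ehring1}, each actor step costs a derivative, and an improved feedback may drive the state out of the computational domain. That paper proves convergence of exact PI on nested invariant sets, starting from an admissible feedback. The kernel methods in \cite{ehring2,hamzi,nakano} are analyzed through the solutions of optimization problems rather than through the iterates of PI. Convergence results for PI with artificial or physical viscosity appear in \cite{tang,gomes}, and symmetric collocation for a fixed stable vector field is analyzed in \cite{giesl}.

Bernstein inequalities for $H_N$ itself were obtained on $\RR^n$ in \cite{nww06} and on Lipschitz domains in \cite{sun}. Higher-order norms are treated in \cite{hr,wenzel}. The stability results for oversampled collocation in \cite{cheung,hnw} concern elliptic operators. Here $A$ differentiates in only one direction, degenerates at the equilibrium, and comes without boundary conditions. On a domain that is not invariant, its nullspace can be infinite-dimensional.

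We show that for Mat\'ern kernels the spaces $AH_N$ nevertheless satisfy a Bernstein inequality with the classical exponent. This requires a nonresonance condition on the closed-loop poles, and either a small length scale or an invariance condition (Theorem~\ref{th:bern}). The exponent is optimal for all quasi-uniform centers (Theorem~\ref{th:sharp}).

For kernels of order $\tau>n+3$ we deduce convergence of the full actor-critic recursion of \cite{niu}, including quadrature. On a fixed invariant domain the result is local (Theorem~\ref{th:local}). With computed domains, it covers every compact sublevel set near which the optimal value function is smooth (Theorem~\ref{th:global}). In the latter case the user supplies neither an invariant domain nor a feedback that stabilizes it, and nothing is assumed about the iterates.

The central observation is that $A$ is skew-adjoint in the native space up to a bounded operator, while an inner product against an element of $H_N$ involves only values at the centers. Consequently, energy estimates on $H_N$ have no boundary terms. We combine this observation with several known tools. The minimum-norm argument in Lemma~\ref{lem:basic} adapts \cite{nww06,sun,hr}. Positive commutator estimates for flows are standard in microlocal analysis \cite{faure,dz}. The time average in Lemma~\ref{lem:mult} is modeled on \cite{lewowicz}, and the difference quotients in Lemma~\ref{lem:rigid} are in the spirit of \cite{savare}. Rapidly increasing the resolution of a Newton iteration is an idea of \cite{moser}, and advancing through sublevel sets from the origin is used in \cite{navasca}.

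\subsection{Notation}
A \emph{domain} $\Omega\subset\RR^n$ is the closure of a bounded, connected, open set with Lipschitz boundary. The norm of $L^2(\Omega)$ is $\|\cdot\|_\Omega$, and $(\cdot,\cdot)$ is the $L^2(\RR^n)$ pairing. For a length scale $\rho>0$, set
\[
\Lambda\triangleq(1-\rho^2\Delta)^{1/2},\qquad (u,y)_\alpha\triangleq(\Lambda^\alpha u,\Lambda^\alpha y),\qquad \langle\omega\rangle\triangleq(1+|\omega|^2)^{1/2}.
\]
The associated norm on $H^\alpha\triangleq H^\alpha(\RR^n)$ is $\|\cdot\|_\alpha$. Throughout, $\tau>n/2+1$, so that $H^\tau\subset C^1$.

The Mat\'ern kernel of order $\tau$ is normalized by $\Lambda^{2\tau}\knl_\xi=\delta_\xi$. Its native space $\sH$ over $\Omega$ consists of the restrictions of functions in $H^\tau$, with the norm of the smallest extension. Given centers $\xi_1,\dots,\xi_N\in\Omega$, we denote by $q\in(0,1]$ any number with $|\xi_i-\xi_j|\ge2q$ for $i\ne j$. Elements of $H_N\triangleq\operatorname{span}\{\knl_{\xi_j}\}$ are regarded as functions on $\RR^n$, and $\Pi_N$ is the orthogonal projection of $H^\tau$ onto $H_N$. For $w=\sum_jc_j\knl_{\xi_j}$ we have $\|w\|_\sH=\|w\|_\tau$ and
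\begin{equation}\label{eq:rep}
\Lambda^{2\tau}w=\sum_jc_j\delta_{\xi_j},\qquad (w,y)_\tau=\sum_jc_jy(\xi_j).
\end{equation}

Constants $c,C>0$ never depend on the centers, the quadrature nodes, or the iteration number. Constants written $C_0$ are also independent of $\rho\in(0,1]$. For $\rho>1$, read $C_0$ as $C$. Smooth data are cut off away from the region under study whenever a norm on $\RR^n$ is needed. The standard facts (S1)--(S5) and (P1)--(P4) are collected in Section~\ref{sec:app}.

\section{Problem Formulation}

Consider the system and cost
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty\left(x^\T Qx+u^\T Ru\right){\rm d}t,
\end{equation}
where $x\in\RR^n$, $u\in\RR^m$, $f$ and $g$ are $C^\infty$, $f(0)=0$, and $Q,R\succ0$. The cost of a feedback $\mu$ is $V_\mu$, and the optimal value function is $V^\star$. The operators of PI are
\[
A(\mu)v\triangleq(f+g\mu)^\T\nabla v,\qquad b(\mu)\triangleq-x^\T Qx-\mu^\T R\mu,\qquad Bv\triangleq-\tfrac12R^{-1}g^\T\nabla v.
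\]
With $\mu^\star\triangleq BV^\star$, the HJB equation reads $A(\mu^\star)V^\star=b(\mu^\star)$. Wherever it holds, completing the square gives
\begin{equation}\label{eq:square}
A(\mu)V^\star-b(\mu)=(\mu-\mu^\star)^\T R(\mu-\mu^\star).
\end{equation}

Fix a mesh ratio $L\ge1$ and a number $\gamma\in(0,1]$. A \emph{discretization of level $h\le1$} of $\Omega$ consists of three finite subsets of $\Omega$:
\begin{enumerate}
\item critic centers $\xi_j$, with fill distance at most $h$ and with $q=h/L$;
\item actor centers $y_k$, with fill distance at most $h$;
\item quadrature nodes $Z$, with fill distance at most $\gamma h$, and with weights $\varpi_z$ that are within a factor $L$ of the volumes of their Voronoi cells in $\Omega$.
\end{enumerate}
Thus $N\asymp h^{-n}$, and the other two sets can be chosen with $O(N)$ points. We write $\|F\|_Z^2\triangleq\sum_{z\in Z}\varpi_z|F(z)|^2$. All results also hold with $\|\cdot\|_Z$ replaced by $\|\cdot\|_\Omega$.

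One step of kernel PI maps a feedback $\mu$ to the pair
\begin{align}
\text{critic:}\quad v&\triangleq\operatorname*{arg\,min}_{v'\in H_N}\|A(\mu)v'-b(\mu)\|_Z,\label{eq:critic}\\
\text{actor:}\quad \mu^+_i&\triangleq B_i\Pi^iv,\qquad 1\le i\le m.\label{eq:actor}
\end{align}
Here $\Phi_i(y)\in H^\tau$ represents the functional $v\mapsto(B_iv)(y)$, and $\Pi^i$ is the orthogonal projection onto $\operatorname{span}\{\Phi_i(y_k)\}$. Equation \eqref{eq:critic} is Method (C2) of \cite{niu} with quadrature. The function $\mu_i^+$ interpolates $B_iv$ at the points $y_k$ by the tailored kernel $\mathfrak u_i(x,y)=(\Phi_i(x),\Phi_i(y))_\tau$, so it is the actor of \cite{niu}. Both $v$ and $\mu^+$ are defined on all of $\RR^n$.

\section{Bernstein Inequalities in Tailored Native Spaces}

In this section, $a\in C_c^\infty(\RR^n,\RR^n)$ is a closed-loop vector field with flow $X_t$, and $A\triangleq a^\T\nabla$. The tailored space $\calW=A\sH$ has the norm
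\[
\|F\|_\calW=\min\{\|v\|_\tau:\ Av=F\text{ on }\Omega\}.
\]
We call the pair $(a,\Omega)$ \emph{regular} if $0$ is interior to $\Omega$, $a(0)=0$, the matrix $M\triangleq Da(0)$ is Hurwitz, and $\Omega$ lies in the basin of attraction of $0$. Trajectories are allowed to leave $\Omega$. For a regular pair,
\begin{equation}\label{eq:decay}
|X_t(x)|+|DX_t(x)|\le Ce^{-ct}\qquad\text{for }x\in\Omega,\ t\ge0.
\end{equation}
Moreover, $W(x)\triangleq\int_0^\infty|X_t(x)|^2{\rm d}t$ is smooth on the basin and satisfies $AW=-|x|^2$. See, e.g., \cite[Sec.~2]{ehring1}.

The pair is \emph{robustly invariant} if, for some constant vector $e\ne0$, the set $\Omega$ is forward invariant under both $a$ and $a+e$. This holds when $a$ points strictly inward along a $C^1$ boundary. We write $(a_k,\Omega_k)\to(a,\Omega)$ if $a_k\to a$ uniformly with all derivatives, the domains $\Omega_k$ are uniformly Lipschitz, and every neighborhood of $\partial\Omega$ contains the symmetric difference of $\Omega_k$ and $\Omega$ for large $k$.

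Finally, $\tau$ is \emph{nonresonant} if
\begin{equation}\label{eq:res}
2\tau\operatorname{Re}\lambda\ne\tr M\qquad\text{for every eigenvalue $\lambda$ of }M.
\end{equation}
Since $\tau>n/2$, an eigenvalue with the most negative real part always satisfies \eqref{eq:res}. Hence at most $n-1$ values of $\tau$ are excluded.

\begin{theorem}\label{th:bern}
Let $(a,\Omega)$ be regular and let $\tau>n/2+1$ be nonresonant. For every set of centers and every $w\in H_N$,
\begin{equation}\label{eq:fred}
\|w\|_\tau+\|Aw\|_\tau\le Cq^{-\tau}\|Aw\|_\Omega+C_0\rho\|w\|_{\tau-1}.
\end{equation}
Suppose in addition that either
\begin{enumerate}
\item[(a)] $\rho\le\rho_0$, where $\rho_0>0$ depends only on $a$, $\Omega$, and $\tau$, or
\item[(b)] the pair is robustly invariant, and $\rho>0$ is arbitrary.
\end{enumerate}
Then
\begin{equation}\label{eq:bern}
\|Aw\|_\calW\le\|w\|_\tau+\|Aw\|_\tau\le Cq^{-\tau}\|Aw\|_\Omega .
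\end{equation}
In case (b), if $(a_k,\Omega_k)\to(a,\Omega)$, then \eqref{eq:bern} holds for $(a_k,\Omega_k)$ for all large $k$, with a constant independent of $k$.
\end{theorem}

In the terminology of \cite{niu}, the rate function is $R_I(N)=q^\tau$. The centers need not be quasi-uniform, and no normalization such as $w(0)=0$ is required. The proof occupies the next three subsections.

\subsection{The Action of $A$ on Kernel Expansions}

Let $\Pi'$ be the orthogonal projection in $H^\tau$ whose nullspace consists of the functions that vanish at all centers together with their gradients. Its range contains $H_N$.

\begin{lemma}\label{lem:basic}
Let $w=\sum_jc_j\knl_{\xi_j}$, $\mathbf c=(c_j)$, $F\in H^\tau$, and $\varepsilon>0$. Then
\begin{gather}
|\mathbf c|\le Cq^{n/2-\tau}\|w\|_\tau,\qquad \|w\|_{\tau+1}\le Cq^{-1}\|w\|_\tau,\label{eq:coef}\\
\|\Pi'F\|_\tau\le C_\varepsilon q^{-\tau}\|F\|_\Omega+\varepsilon\|F\|_\tau.\label{eq:herm}
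\end{gather}
\end{lemma}
\begin{proof}
Fix a smooth function $\beta$ that is supported in the open unit ball and equals $1$ near $0$. The function
\[
J(x)=\sum_j\left(t_j+p_j^\T(x-\xi_j)\right)\beta\big((x-\xi_j)/q\big)
\]
has value $t_j$ and gradient $p_j$ at $\xi_j$. Its summands have disjoint supports. Scaling for integer orders, followed by interpolation, gives
\begin{equation}\label{eq:bump}
\|J\|_\tau^2\le Cq^{n-2\tau}\sum_j\left(|t_j|^2+q^2|p_j|^2\right).
\end{equation}
With $t_j=c_j$ and $p_j=0$ we have $|\mathbf c|^2=(w,J)_\tau$, which proves the first bound.

For the second bound, it suffices by duality to show that $|(w,y)_\tau|\le Cq^{-1}\|w\|_\tau\|y\|_{\tau-1}$ for $y\in H^\tau$. For the part of $y$ with frequencies $|\omega|\le1/q$, this follows from the Cauchy-Schwarz inequality. If $y$ has only frequencies $|\omega|\ge1/q$, then \eqref{eq:rep} and (S2) give
\[
|(w,y)_\tau|\le C|\mathbf c|\,q^{-n/2}\|y\|_{\tau-1,q}\le Cq^{-\tau}\|w\|_\tau\,q^{\tau-1}\|y\|_{\tau-1}.
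\]

Finally, $\Pi'F$ has the least norm among the functions with the same values and gradients as $F$ at the centers. Choose $n/2+1<\alpha<\tau$, and let $\tilde F$ be the extension of $F|_\Omega$ in (S1). By \eqref{eq:bump} and (S2), $\|\Pi'F\|_\tau\le Cq^{-\tau}\|\tilde F\|_{\alpha,q}$. Now use $\langle q\omega\rangle^\alpha\le C_\varepsilon+\varepsilon|q\omega|^\tau$ and (S1), and rename $\varepsilon$.
\end{proof}

For a real, even symbol $\Gamma(\omega)\in S^{2\tau}$, define
\[
\calL_x\Gamma\triangleq\big(Da(x)^\T\omega\big)^\T\nabla\Gamma-(\dv a(x))\Gamma,
\qquad
\sigma[\psi,\Gamma]\triangleq\psi^2\calL_x\Gamma-A(\psi^2)\Gamma,
\]
where $\psi$ is real and smooth, and is bounded with all its derivatives. The operator $G=\psi\Op(\Gamma)\psi$ is symmetric, and the $L^2$ transpose of $A$ is $-A-\dv a$. Hence
\[
(Au,Gy)+(Gu,Ay)=\big(([G,A]-(\dv a)G)u,y\big).
\]
Since $A=(i/\rho)\Op(a^\T\omega)$, facts (P1) and (P2) yield
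\begin{equation}\label{eq:comm}
\left|(Au,Gy)+(Gu,Ay)-(\Op(\sigma[\psi,\Gamma])u,y)\right|\le C_0\rho\|u\|_\tau\|y\|_{\tau-1}
\end{equation}
for $u,y\in H^{\tau+1}$. Take $\psi=1$ and $\Gamma=\Gamma_0\triangleq\langle\omega\rangle^{2\tau}$. Then \eqref{eq:comm} shows that the symmetric form
\[
\calE(u,y)\triangleq(Au,y)_\tau+(u,Ay)_\tau
\]
extends to $H^\tau\times H^\tau$, with $|\calE(u,y)|\le C_0\|u\|_\tau\|y\|_\tau$.

\begin{lemma}\label{lem:noloss}
For all $w\in H_N$, we have $\|Aw\|_\tau\le Cq^{-\tau}\|Aw\|_\Omega+C_0\|w\|_\tau$.
\end{lemma}
\begin{proof}
By \eqref{eq:coef}, $Aw\in H^\tau$. The identity $(Aw,y)_\tau+\sum_jc_j(Ay)(\xi_j)=\calE(w,y)$ holds for smooth $y$ and extends by continuity to $y\in H^\tau$. Take $y=(I-\Pi')Aw$. Its gradient vanishes at the centers, so
\[
\|y\|_\tau^2=(Aw,y)_\tau=\calE(w,y)\le C_0\|w\|_\tau\|y\|_\tau.
\]
Estimate $\Pi'Aw$ by \eqref{eq:herm} with $\varepsilon=1/2$, and absorb the last term.
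\end{proof}

\subsection{A Study of the Case of a General Domain}

The next lemma supplies a multiplier that is effective at the equilibrium. It is the only place where nonresonance is used.

\begin{lemma}\label{lem:mult}
There is a real, even symbol $\Gamma(\omega)\in S^{2\tau}$ with $\calL_0\Gamma\ge\Gamma_0$ on $\RR^n$.
\end{lemma}
\begin{proof}
Put $\Gamma_t(\omega)=e^{-t\tr M}\Gamma_0(e^{tM^\T}\omega)$, so that $\partial_t\Gamma_t=\calL_0\Gamma_t$. The symbol $\Gamma=\int_0^T(\Gamma_t-\Gamma_{-t})\,{\rm d}t$ satisfies
\[
\calL_0\Gamma=\Gamma_T+\Gamma_{-T}-2\Gamma_0.
\]
It remains to choose $T$ with $\Gamma_T+\Gamma_{-T}\ge3\Gamma_0$. For $|\omega|\le1$ this holds for large $T$, because $\Gamma_T\ge e^{-T\tr M}$ and $\tr M<0$.

For $|\omega|>1$, decompose $\omega$ along the spectral subspaces of $M^\T$, grouped by the real parts of the eigenvalues. One component, with real part $\alpha$ say, has length at least $c\langle\omega\rangle$. Therefore $|e^{\pm TM^\T}\omega|\ge c(1+T)^{-n}e^{\pm\alpha T}\langle\omega\rangle$, and
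\[
\Gamma_{\pm T}(\omega)\ge c(1+T)^{-2\tau n}e^{\pm(2\tau\alpha-\tr M)T}\Gamma_0(\omega).
\]
By \eqref{eq:res}, one of the two exponents is positive. There are only finitely many $\alpha$, so one large $T$ works for all $\omega$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:fred} and of case (a)]
We first assemble a positive symbol from three pieces.

\emph{Near the equilibrium.} We have $|\calL_x\Gamma-\calL_0\Gamma|\le C_0|x|\Gamma_0$. Choose $\delta>0$ so that $\{|x|\le2\delta\}$ is interior to $\Omega$ and $\calL_x\Gamma\ge\Gamma_0/2$ for $|x|\le\delta$. Let $\zeta$ be a smooth cutoff that is supported in $\{|x|<2\delta\}$ and equals $1$ near $\{|x|\le\delta\}$. Then $\sigma_1\triangleq\sigma[\zeta,\Gamma]\ge\Gamma_0/2$ for $|x|\le\delta$.

\emph{In the rest of the domain.} Let $U\supset\Omega$ be a bounded open set whose closure lies in the basin. Choose a smooth nondecreasing function $\vartheta\ge0$ that vanishes near $0$, with $\vartheta(W(x))=1$ for $x\in U$, $|x|\ge\delta$. Let $\psi\in C_c^\infty$ equal $\vartheta(W)e^{KW}$ on $U$. Since $AW=-|x|^2$,
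\[
\sigma_2\triangleq\sigma[\psi,\Gamma_0]\ge\psi^2\left(2K|x|^2-C_0\right)\Gamma_0\qquad\text{on }U,
\]
with $C_0$ independent of $K$. The function $\psi$ vanishes on a fixed neighborhood of $0$. For large $K$ we thus have $\sigma_2\ge0$ on $U$, and $\sigma_2\ge\Gamma_0$ on $U\cap\{|x|\ge\delta\}$.

\emph{Outside the domain.} Let $\chi\ge0$ be smooth, vanish near $\Omega$, and equal $1$ outside $U$. By \eqref{eq:rep},
\begin{equation}\label{eq:free}
\Op(\chi\Gamma_0)w=\chi\sum_jc_j\delta_{\xi_j}=0\qquad\text{for all }w\in H_N.
\end{equation}
This identity takes the place of a boundary condition.

Since $|\sigma_1|+|\sigma_2|\le C_0\Gamma_0$, we can choose $K_1$ and then $K_2$, both independent of $\rho$, such that
\begin{equation}\label{eq:pos}
\sigma\triangleq\sigma_1+K_1\sigma_2+K_2\chi\Gamma_0\ge\Gamma_0/2\qquad\text{on }\RR^n\times\RR^n.
\end{equation}
Set $D=q^{-\tau}\|Aw\|_\Omega$ and $E=\|w\|_\tau+\|Aw\|_\tau$. Apply (P3) to $\sigma-\Gamma_0/4$, and use \eqref{eq:comm} and \eqref{eq:free}. This gives
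\begin{equation}\label{eq:gard}
\tfrac14\|w\|_\tau^2\le2\left|(\zeta Aw,\Op(\Gamma)\zeta w)\right|+2K_1\left|(\psi Aw,\psi w)_\tau\right|+C_0\rho E\|w\|_{\tau-1}.
\end{equation}
Because $\zeta$ is supported in $\Omega$, interpolation and \eqref{eq:coef} bound the first term by
\[
C\|\zeta Aw\|_{\tau-1}\|w\|_{\tau+1}\le C\|Aw\|_\Omega^{1/\tau}E^{1-1/\tau}q^{-1}E=CD^{1/\tau}E^{2-1/\tau}.
\]
For the second term, write
\[
(\psi Aw,\psi w)_\tau=\big(\Pi'(\psi^2Aw),w\big)_\tau+\big(\psi Aw,[\Lambda^{2\tau},\psi]w\big).
\]
By \eqref{eq:herm}, (P1), and (P2), its modulus is at most $(C_\varepsilon D+\varepsilon E)E+C_0\rho E\|w\|_{\tau-1}$ for any $\varepsilon>0$. Young's inequality turns \eqref{eq:gard} into
\[
\|w\|_\tau^2\le\varepsilon E^2+C_\varepsilon D^2+C_0\rho E\|w\|_{\tau-1},
\]
again with $\varepsilon$ arbitrary. Lemma~\ref{lem:noloss} gives $E^2\le CD^2+C_0\|w\|_\tau^2$. Choosing $\varepsilon$ small proves \eqref{eq:fred}. Since $\|w\|_{\tau-1}\le\|w\|_\tau$, the last term of \eqref{eq:fred} is absorbed when $\rho\le\min\{1,1/(2C_0)\}$.
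\end{proof}

If $(a_k,\Omega_k)\to(a,\Omega)$, the same $\Gamma,\zeta,\psi,\chi$ can be used for all large $k$. Indeed, \eqref{eq:free} persists, \eqref{eq:pos} persists with $\Gamma_0/4$ on the right, and the constants in (S1) and (P1)--(P3) stay bounded. Hence \eqref{eq:fred} holds uniformly for large $k$.

\subsection{A Study of the Case of an Invariant Domain}

For an arbitrary length scale we remove the last term in \eqref{eq:fred} by compactness. Constants lie in the nullspace of $A$, so they have to be excluded as limits. The next lemma does this by showing that the minimum-norm extension of a nonzero constant is too rough at the boundary.

\begin{lemma}\label{lem:rigid}
Let $(a,\Omega)$ be regular and robustly invariant. Suppose that $u$ and $Au$ belong to $H^\tau$, that $\Lambda^{2\tau}u$ is supported in $\Omega$, and that $Au=0$ on $\Omega$. Then $u=0$.
\end{lemma}
\begin{proof}
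Trajectories starting in $\Omega$ remain there and converge to $0$, so $u$ is constant on $\Omega$. Let $u_t$ be the composition of $u$ with the flow of either $a$ or $a+e$. Both flows act as strongly continuous groups on $H^\tau$. For $t\ge0$, the function $u_t-u$ vanishes on $\Omega$, so it is orthogonal to $u$ by (S5). The operator $\partial_e=e^\T\nabla$ is skew-adjoint in $H^\tau$. For both flows we therefore have
\begin{equation}\label{eq:pyth}
d(t)^2\triangleq\|u_t-u\|_\tau^2=\|u_t\|_\tau^2-\|u\|_\tau^2=\int_0^t\calE(u_{t'},u_{t'})\,{\rm d}t'.
\end{equation}
The last equality follows for smooth functions by differentiation, and for all functions in $H^\tau$ by density.

For the flow of $a$, the hypothesis $Au\in H^\tau$ gives $d(t)=O(t)$. Dividing \eqref{eq:pyth} by $t$ shows that $\calE(u,u)=0$. For the flow of $a+e$, it follows that $|\calE(u_t,u_t)|\le Cd(t)$ for $0\le t\le1$. Thus $d(t)^2\le C\int_0^td$, and taking suprema over $[0,t]$ gives $d(t)\le Ct$.

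The quotients $(u_t-u)/t$ are therefore bounded in $H^\tau$, and they converge as distributions to $Au+\partial_eu$. Hence $y=\partial_eu\in H^\tau$. This function vanishes on $\Omega$, and $\Lambda^{2\tau}y$ is supported in $\Omega$. By (S5), $(y,y)_\tau=0$. A function in $L^2(\RR^n)$ that is constant in the direction $e$ is zero.
\end{proof}

\begin{proof}[Proof of case (b)]
It suffices to prove the assertion about sequences, since the sequence may be constant. Suppose that it fails. Along a subsequence, there are then centers in $\Omega_k$ and expansions $w_k$ with
\[
\|w_k\|_\tau+\|A_kw_k\|_\tau=1,\qquad q_k^{-\tau}\|A_kw_k\|_{\Omega_k}\to0,
\]
where $A_k=a_k^\T\nabla$. We may assume that $w_k\rightharpoonup u$ in $H^\tau$. Then $A_kw_k\rightharpoonup Au$ in $H^\tau$, and $u$ satisfies the hypotheses of Lemma~\ref{lem:rigid}. Thus $u=0$.

The distributions $\Lambda^{2\tau}w_k$ are supported in a fixed ball and tend weakly to zero in $H^{-\tau}$. By Rellich's theorem they tend to zero in $H^{-\tau-1}$, that is, $\|w_k\|_{\tau-1}\to0$. This contradicts the uniform version of \eqref{eq:fred}.
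\end{proof}

\subsection{Optimality of the Rate Function}

\begin{theorem}\label{th:sharp}
Let $(a,\Omega)$ be regular. For all small $h$ and all critic centers of level $h$, there is $w\in H_N$ with
\[
\|Aw\|_\Omega\le Ch^{n/2},\qquad\|Aw\|_\calW\ge ch^{n/2-\tau}.
\]
Hence the exponent in \eqref{eq:bern} is optimal. Whenever \eqref{eq:bern} holds, the matrix $\mathbb A_N=[(A\knl_{\xi_i},A\knl_{\xi_j})_{L^2(\Omega)}]$ of Method (C2) satisfies $\lambda_{\min}(\mathbb A_N)\asymp h^{4\tau-n}$.
\end{theorem}
\begin{proof}
Number the centers so that $|\xi_1|\le h$. Put $u=\beta((\cdot-\xi_1)/q)$, $w=\Pi_Nu$, and $z=u-w$. Then $w(\xi_j)=\delta_{1j}$, the function $z$ vanishes at the centers, and $\|Au\|_\Omega\le Ch^{n/2}$. By scaling and (S3),
\begin{equation}\label{eq:lag}
\|w\|_\tau+\|z\|_\tau\le Ch^{n/2-\tau},\qquad\|w\|_{H^{\tau-1}(\Omega)}\le Ch^{1+n/2-\tau}.
\end{equation}

Take smooth cutoffs $\zeta,\zeta'$ supported in the interior of $\Omega$, with $\zeta=1$ near $0$ and $\zeta'=1$ near the support of $\zeta$. Let $d$ be any of the functions $1-\zeta,x_1\zeta,\dots,x_n\zeta$, and set $y=dz$. Since $(w,dy)_\tau=0$,
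\[
\|y\|_\tau^2=(du,y)_\tau-\big([\Lambda^{2\tau},d]\zeta'w,y\big)-\big([\Lambda^{2\tau},d](1-\zeta')w,y\big).
\]
Each term on the right is at most $Ch^{1+n/2-\tau}\|y\|_\tau$ in modulus. For the first, use scaling and $d(0)=0$. For the second, use \eqref{eq:lag} and the fact that the commutator has order $2\tau-1$. In the third, the left entry is supported in $\Omega$ and has $L^2$ norm at most $C\|w\|_\tau$ by (P4), while $\|y\|_\Omega\le Ch^\tau\|y\|_\tau$ by (S3).

Thus $\|y\|_\tau\le Ch^{1+n/2-\tau}$, and (S3) gives
\[
\|d\nabla z\|_\Omega\le\|\nabla y\|_\Omega+C\|z\|_\Omega\le Ch^{n/2}.
\]
On $\Omega$, $|a|$ is bounded by a multiple of the sum of the $n+1$ functions $|d|$. Hence $\|Aw\|_\Omega\le Ch^{n/2}$.

Next, let $\mathcal B$ be a ball around $0$ whose forward orbit lies in $\Omega$. If $Av=Aw$ on $\Omega$, then $w-v$ is constant on $\mathcal B$. Evaluation at a center in $\mathcal B$ other than $\xi_1$ bounds this constant by $C\|v\|_\tau$. The zeros of $w$ have fill distance $O(h)$ in $\mathcal B$, so (S3) yields
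\[
1=w(\xi_1)\le Ch^{\tau-n/2}\|w\|_{H^\tau(\mathcal B)}\le Ch^{\tau-n/2}\|v\|_\tau.
\]
This proves the lower bound for $\|Aw\|_\calW$.

Finally, \eqref{eq:bern} and \eqref{eq:coef} imply $\lambda_{\min}(\mathbb A_N)\ge ch^{4\tau-n}$. For the function $w$ above, \eqref{eq:rep} gives $c_1=\|w\|_\tau^2\ge ch^{n-2\tau}$. Its Rayleigh quotient is therefore at most $Ch^n/c_1^2\le Ch^{4\tau-n}$.
\end{proof}

\section{Galerkin Approximations for Policy Iteration}

The remaining estimates involve the exponents
\[
p\triangleq1+\frac n2,\qquad\nu\triangleq\tau-2-\frac n2,\qquad\kappa\triangleq\frac{\tau-1}2=\frac{p+\nu}2.
\]
The condition $\tau>n+3$ is equivalent to $p<\kappa<\nu$.

\subsection{Quadrature and Stability of the Critic}

Inequality \eqref{eq:bern} controls $Aw$ in the same Sobolev norm as $w$. This is why quadrature on the scale of the centers is sufficient.

\begin{lemma}\label{lem:quad}
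Let $(a,\Omega)$ be regular and suppose that \eqref{eq:bern} holds. There is $\bar\gamma>0$ such that, for every discretization of level $h$ with $\gamma\le\bar\gamma$ and every $w\in H_N$,
\begin{equation}\label{eq:quad}
c\|Aw\|_\Omega\le\|Aw\|_Z\le C\|Aw\|_\Omega,\qquad|\nabla w(x)|\le Ch^{-p}\|Aw\|_Z.
\end{equation}
The last bound holds at each $x$ whose forward trajectory stays in $\Omega$.
\end{lemma}
\begin{proof}
Let $F=Aw$. By (S1) and \eqref{eq:bern}, $\|\tilde F\|_{\tau,h}\le C\|F\|_\Omega$. Applying (S2) to $\nabla\tilde F$ gives
\begin{equation}\label{eq:gradF}
h^{n/2}\|\nabla F\|_{C(\Omega)}+\|\calM_h\nabla\tilde F\|_{L^2}\le Ch^{-1}\|F\|_\Omega.
\end{equation}
If $x$ lies in the cell of the node $z$, then $|F(x)-F(z)|\le\gamma h\,\calM_h\nabla\tilde F(x)$. The piecewise constant interpolant of $F$ is thus within $C\gamma\|F\|_\Omega$ of $F$ in $L^2(\Omega)$. For small $\gamma$ this proves the norm equivalence.

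Next, differentiate the identity $w(X_T(x))-w(x)=\int_0^TF(X_t(x))\,{\rm d}t$ in $x$ and let $T\to\infty$. By \eqref{eq:decay},
\[
\nabla w(x)=-\int_0^\infty DX_t(x)^\T\nabla F(X_t(x))\,{\rm d}t.
\]
Now apply \eqref{eq:decay} and \eqref{eq:gradF}.
\end{proof}

For $V\in H^\tau$ and small $h$, the error $z=V-\Pi_NV$ satisfies $\|\tilde z\|_{\tau,h}\le Ch^\tau\|V\|_\tau$, by (S1) and (S3). Hence (S2) gives
\begin{equation}\label{eq:cons}
\|\nabla z\|_Z+h^{n/2}\|\nabla z\|_{C(\Omega)}\le Ch^{\tau-1}\|V\|_\tau.
\end{equation}
In particular, in case (a) of Theorem~\ref{th:bern}, the least-squares problem with data $AV$ has a unique solution even when trajectories leave $\Omega$. By \eqref{eq:quad} and \eqref{eq:cons}, its gradient is within $Ch^\nu\|V\|_\tau$ of $\nabla V$ at all points whose trajectories remain in $\Omega$.

\subsection{Error Bounds for a Complete Actor-Critic Step}

We apply the Bernstein inequality only to the optimal closed loop. No regularity of the current feedback is then needed. For a set $S$, define
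\[
\operatorname{err}_h(v,\mu;S)\triangleq\|v-v(0)-V^\star\|_{C^1(S)}+\|\mu-\mu^\star\|_{C(S)}+h\|\mu-\mu^\star\|_{C^1(S)}.
\]
We write $S^h$ for the closed $h$-neighborhood of $S$.

\begin{lemma}\label{lem:step}
Let $\tau>n+3$, and let $V^\star$ be smooth and solve the HJB equation near $\Omega$. For $a=f+g\mu^\star$, suppose that $(a,\Omega)$ is regular, that $\Omega$ is forward invariant, and that \eqref{eq:bern} holds. There is $C_1$ with the following property. If $h\le1/C_1$, $\gamma\le\bar\gamma$, and $\epsilon\triangleq\|\mu-\mu^\star\|_{C(\Omega)}\le h^p/C_1$, then \eqref{eq:critic} has a unique solution, and
\begin{equation}\label{eq:step}
\operatorname{err}_h(v,\mu^+;\Omega^h)\le C_1\left(h^\nu+h^{-p}\epsilon^2\right).
\end{equation}
The numbers $C_1$ and $\bar\gamma$ depend only on $n,m,\tau,\rho,L,R$, the constants in \eqref{eq:decay} and \eqref{eq:bern}, the diameter and Lipschitz character of $\Omega$, and bounds for $f,g,V^\star$ and their derivatives on a fixed neighborhood of $\Omega$.
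\end{lemma}
\begin{proof}
Write $A=A(\mu^\star)$ and $\eta=\mu-\mu^\star$. For $w\in H_N$ and $C_1$ large, \eqref{eq:quad} gives
\[
\|A(\mu)w-Aw\|_Z=\|(g\eta)^\T\nabla w\|_Z\le C\epsilon h^{-p}\|Aw\|_Z\le\tfrac12\|Aw\|_Z.
\]
Hence $w\mapsto\|A(\mu)w\|_Z$ is a norm on $H_N$, and the minimizer $v$ is unique.

Now set $w=v-\Pi_NV^\star$ and $z=V^\star-\Pi_NV^\star$. The function $A(\mu)w$ is the $Z$-orthogonal projection onto $A(\mu)H_N$ of
\[
b(\mu)-A(\mu)\Pi_NV^\star=A(\mu)z-\eta^\T R\eta,
\]
where we used \eqref{eq:square}. By \eqref{eq:cons}, $\|Aw\|_Z\le C\delta$ with $\delta\triangleq h^{\tau-1}+\epsilon^2$. Estimates \eqref{eq:bern}, \eqref{eq:quad}, and \eqref{eq:cons} then give
\begin{equation}\label{eq:two}
\|\nabla(v-V^\star)\|_{C(\Omega)}\le Ch^{-p}\delta,\qquad\|v\|_\tau+\|V^\star\|_\tau\le Ch^{-\tau}\delta.
\end{equation}

The actor defect $B_iv-\mu_i^+=B_i(I-\Pi^i)v$ vanishes at the actor centers, and its $H^{\tau-1}$ norm is at most $C\|v\|_\tau$. By (S3) and \eqref{eq:two}, it is bounded on $\Omega$ by $Ch^{\tau-p}h^{-\tau}\delta$. Thus every component $F$ of $\nabla(v-V^\star)$ or of $\mu^+-\mu^\star$ satisfies
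\[
\|F\|_{C(\Omega)}+h^{\tau-1-n/2}\|F\|_{\tau-1}\le Ch^{-p}\delta.
\]
By (S4), the same bound holds for $\|F\|_{C(\Omega^h)}+h\|F\|_{C^1(\Omega^h)}$. Each point of $\Omega^h$ is joined to $0$ by a segment to $\Omega$ followed by a trajectory, and this path has bounded length by \eqref{eq:decay}. Integration along it bounds $v-v(0)-V^\star$. Since $h^{-p}\delta=h^\nu+h^{-p}\epsilon^2$, the proof is complete.
\end{proof}

\section{Convergence Across Iterations}

\subsection{A Fixed Domain and Fixed Centers}

\begin{theorem}\label{th:local}
Let $V^\star$ be smooth and solve the HJB equation near $\Omega$. Let $(f+g\mu^\star,\Omega)$ be regular and robustly invariant, and let $\tau>n+3$ be nonresonant. There are $\bar h,\bar\gamma,c,C>0$ such that the following holds for every discretization of level $h\le\bar h$ with $\gamma\le\bar\gamma$. If $\|\mu^0-\mu^\star\|_{C(\Omega)}\le ch^p$, then all iterates $(v^\ell,\mu^\ell)$ of \eqref{eq:critic}--\eqref{eq:actor} are uniquely defined, and
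\[
\operatorname{err}_h(v^\ell,\mu^\ell;\Omega)\le C\left(h^\nu+h^p\,2^{-2^\ell}\right)\qquad\text{for all }\ell\ge1.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step} applies by Theorem~\ref{th:bern}(b). Let $t_0=C_1h^{-p}\|\mu^0-\mu^\star\|_{C(\Omega)}$, $t_\ell=C_1h^{-p}\operatorname{err}_h(v^\ell,\mu^\ell;\Omega)$, and $\alpha=C_1^2h^{\nu-p}$. Choose $c$ and $\bar h$ so that $t_0\le1/4$ and $\alpha\le1/8$. As long as $t_{\ell-1}\le1$, the lemma gives $t_\ell\le\alpha+t_{\ell-1}^2$. Since $\alpha+(2\alpha+t)^2\le2\alpha+2t^2$, induction yields $t_\ell\le2\alpha+2^{-2^\ell-1}\le1$.
\end{proof}

\subsection{Computed Domains and a Start from the Riccati Solution}

We now remove the need for a given invariant domain and an accurate initial feedback.

\begin{assumption}\label{as:smooth}
The function $V^\star$ is $C^\infty$, is positive definite, and solves the HJB equation on an open set $O\ni0$. For a given $\bar c>0$, the set $S\triangleq\{x\in O:V^\star(x)\le\bar c\}$ is compact.
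\end{assumption}

Let $a=f+g\mu^\star$, $M=Da(0)$, and $P=\frac12D^2V^\star(0)\succeq0$. The HJB equation gives $a^\T\nabla V^\star\le-x^\T Qx$, and hence $M^\T P+PM\preceq-Q$. It follows that $P\succ0$ and that $M$ is Hurwitz. The quadratic terms of the HJB equation identify $P$ as the stabilizing solution of the Riccati equation for $(Df(0),g(0),Q,R)$. In particular, \eqref{eq:res} can be checked before the iteration starts.

For $0<s\le1$, define
\[
f_s(x)\triangleq\frac{f(sx)}s,\qquad g_s(x)\triangleq g(sx),\qquad V_s^\star(x)\triangleq\frac{V^\star(sx)}{s^2},\qquad\mu_s^\star(x)\triangleq\frac{\mu^\star(sx)}s.
\]
These functions extend smoothly to $s=0$, where they describe the linear-quadratic problem and $V_0^\star=x^\T Px$. The function $V_s^\star$ solves the HJB equation for $(f_s,g_s,Q,R)$. Let $S_s\triangleq\{V_s^\star\le\bar c\}$, so that $S_1=S$. For $s>0$, the problem on $S_s$ is the original problem on $\{V^\star\le s^2\bar c\}$ in magnified coordinates.

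\medskip
\noindent\textbf{Algorithm 1.} Set $s_0=0$, $v^0=x^\T Px$, and $\mu^0=-R^{-1}g(0)^\T Px$. For $\ell=1,2,\dots$:
\begin{enumerate}
\item Let $\Omega_\ell$ be the connected component of $\{v^{\ell-1}-v^{\ell-1}(0)\le\bar c\}$ that contains $0$.
\item Choose any discretization of $\Omega_\ell$ of level $h_\ell$.
\item Compute $(v^\ell,\mu^\ell)$ from $\mu^{\ell-1}$ by \eqref{eq:critic}--\eqref{eq:actor} for the system $(f_{s_\ell},g_{s_\ell})$.
\end{enumerate}
\medskip

\begin{theorem}\label{th:global}
Let Assumption~\ref{as:smooth} hold, let $\tau>n+3$ be nonresonant, let $\rho>0$, and let $1<\theta<\nu/\kappa$. There are $\bar h,\bar\gamma,C>0$ with the following property. Suppose that $\gamma\le\bar\gamma$ and that, for all $\ell\ge1$,
\begin{equation}\label{eq:sched}
s_{\ell-1}\le s_\ell\le\min\{1,s_{\ell-1}+h_\ell^\kappa\},\qquad h_\ell^\theta\le h_{\ell+1}\le h_\ell\le\bar h.
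\end{equation}
Then every step of Algorithm 1 is well defined, and for every $\ell\ge1$,
\begin{equation}\label{eq:main}
\|v^\ell-v^\ell(0)-V^\star_{s_\ell}\|_{C^1(S_{s_\ell})}+\|\mu^\ell-\mu^\star_{s_\ell}\|_{C(S_{s_\ell})}\le Ch_\ell^{\nu}.
\end{equation}
Under the feedback $\hat\mu^\ell\triangleq\mu^\ell-\mu^\ell(0)$, the system $(f_{s_\ell},g_{s_\ell})$ leaves $S_{s_\ell}$ invariant and is exponentially stable on it. Its cost satisfies
\begin{equation}\label{eq:cost}
0\le V_{\hat\mu^\ell}-V^\star_{s_\ell}\le Ch_\ell^{2\nu}\log(1/h_\ell)\qquad\text{on }S_{s_\ell}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: The domains.} Modify $V^\star$ outside a neighborhood of $S$ so that it is smooth on $\RR^n$, exceeds $\bar c$ off $S$, and satisfies $V^\star\ge c|x|^2$. Then $V_s^\star(x)$ and $a_s(x)\triangleq f_s(x)+g_s(x)\mu_s^\star(x)$ are smooth in $(s,x)\in[0,1]\times\RR^n$, and all $S_s$ lie in one ball. We use a single cutoff outside a larger ball for all $s$.

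On a neighborhood of $S_s$ of fixed width, the HJB equation holds and gives
\begin{equation}\label{eq:lyap}
a_s^\T\nabla V_s^\star\le-x^\T Qx.
\end{equation}
Consequently $|\nabla V_s^\star|\ge c$ in a collar of $\partial S_s$ of fixed width. The sets $S_s$ thus form a smooth compact family of smooth domains, and the Hausdorff distance between $S_s$ and $S_{s'}$ is at most $C|s-s'|$. Each pair $(a_s,S_s)$ is regular and robustly invariant, with $Da_s(0)=M$.

Call a domain \emph{$\varepsilon$-close to $S_s$} if its boundary is a normal graph over $\partial S_s$ with $C^1$ norm at most $\varepsilon$. For small $\varepsilon$ these domains are uniformly Lipschitz. By \eqref{eq:lyap}, they are forward invariant under $a_s$ and lie in its basin. The flow of $a_s$ is $X_t(sx)/s$, or $e^{tM}x$ when $s=0$, so \eqref{eq:decay} holds uniformly on them.

\emph{Step 2: Uniform constants.} There are $\varepsilon_0$ and $C$ such that \eqref{eq:bern} holds for $(a_s,\Omega)$ whenever $s\in[0,1]$ and $\Omega$ is $\varepsilon_0$-close to $S_s$. Otherwise, we could find parameters $s^{(k)}\to s$, and domains that are $\varepsilon_k$-close to $S_{s^{(k)}}$ with $\varepsilon_k\to0$, for which the best constants tend to infinity. These pairs converge to $(a_s,S_s)$, contrary to Theorem~\ref{th:bern}(b). Lemma~\ref{lem:step} therefore holds with the same $C_1$ and $\bar\gamma$ for all such $s$ and $\Omega$.

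\emph{Step 3: The induction.} Let $e_\ell$ be the value of $\operatorname{err}_{h_\ell}(v^\ell,\mu^\ell;\cdot)$ on the $h_\ell/2$-neighborhood of $S_{s_\ell}$, measured relative to $V^\star_{s_\ell}$ and $\mu^\star_{s_\ell}$. With $h_0\triangleq h_1$ we have $e_0=0$. We prove by induction that $e_{\ell-1}\le h_\ell^\kappa$. The constants below are independent of $\ell$ and $\bar h$, and we decrease $\bar h$ finitely many times.

Assume the bound for $e_{\ell-1}$, and write $s=s_\ell$ and $h=h_\ell$. By \eqref{eq:sched} and $\kappa>1$, the set on which $e_{\ell-1}$ is measured contains the $h/4$-neighborhood of $S_s$. On that neighborhood,
\begin{equation}\label{eq:prev}
\|v^{\ell-1}-v^{\ell-1}(0)-V_s^\star\|_{C^1}+\|\mu^{\ell-1}-\mu_s^\star\|_{C^0}\le e_{\ell-1}+C(s_\ell-s_{\ell-1})\le Ch^\kappa.
\end{equation}
The function $V_s^\star$ increases at a rate of at least $c$ along the outward normals in the collar, and it is at most $\bar c-c$ on the rest of $S_s$. By \eqref{eq:prev} and the implicit function theorem, the level set $\{v^{\ell-1}-v^{\ell-1}(0)=\bar c\}$ in this neighborhood is a normal graph with $C^1$ norm at most $Ch^\kappa$. The function is below $\bar c$ inside the graph and above $\bar c$ just outside it.

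Thus $\Omega_\ell$ is $Ch^\kappa$-close to $S_s$. In particular, it lies in the set on which \eqref{eq:prev} holds, and its $h$-neighborhood contains the $h/2$-neighborhood of $S_s$. Since $\kappa>p$, Lemma~\ref{lem:step} applies with $\epsilon\le Ch^\kappa$. Using $2\kappa-p=\nu$, we obtain
\begin{equation}\label{eq:ind}
e_\ell\le C_2h_\ell^\nu.
\end{equation}
Because $\nu>\theta\kappa$, the right side is at most $h_\ell^{\theta\kappa}\le h_{\ell+1}^\kappa$ when $\bar h$ is small. This closes the induction and proves \eqref{eq:main}.

\emph{Step 4: Stability and cost.} The function $\eta=\hat\mu^\ell-\mu_s^\star$ vanishes at $0$. By \eqref{eq:ind}, $|\eta(x)|\le Ch^\nu\min\{1,|x|/h\}$ on $S_s$. Since $\nu>1$, identity \eqref{eq:square} gives, along the closed loop and for small $\bar h$,
\begin{equation}\label{eq:dV}
\frac{\rm d}{{\rm d}t}V_s^\star=-x^\T Qx-(\hat\mu^\ell)^\T R\hat\mu^\ell+\eta^\T R\eta\le-\tfrac12x^\T Qx.
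\end{equation}
We have $V_s^\star\asymp|x|^2$ on $S_s$, uniformly in $s$. Hence $S_s$ is invariant and $|x(t)|\le Ce^{-ct}|x(0)|$. Integrating the equality in \eqref{eq:dV} yields
\[
V_{\hat\mu^\ell}-V_s^\star=\int_0^\infty\eta^\T R\eta\,{\rm d}t\le Ch^{2\nu}\int_0^\infty\min\{1,h^{-2}e^{-2ct}\}\,{\rm d}t,
\]
which proves \eqref{eq:cost}.
\end{proof}

For example, $\lceil\bar h^{-\kappa}\rceil$ steps at level $\bar h$ reach $s_\ell=1$. The number and size of these steps do not depend on the accuracy sought. From then on, \eqref{eq:main} and \eqref{eq:cost} refer to the original system on all of $S$. With $h_{\ell+1}=h_\ell^\theta$, a further $O(\log\log N)$ steps produce a critic with $N$ centers, a feedback error $O(N^{-\nu/n})$, and an excess cost $O(N^{-2\nu/n}\log N)$.

\section{An Example}

We check the hypotheses for the benchmark simulated in \cite{niu}. There $n=2$, $\Omega=[-1,1]^2$, $Q=I$, $R=1$, and $V^\star=\frac12x_1^2+x_2^2$. The optimal closed loop is
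\[
a_1=-x_1+x_2,\qquad a_2=-\tfrac12x_1-\tfrac12\left(1+(\cos2x_1+2)^2\right)x_2.
\]
On the faces $x_1=\pm1$ we have $\pm a_1\le0$, and on the faces $x_2=\pm1$ we have $\pm a_2\le-\frac12$. The square is therefore robustly invariant, with $e=(0,\frac12)^\T$. The pair is regular, since $V^\star$ is a global Lyapunov function and $M$ has the eigenvalues $-3\pm\sqrt{7/2}$.

The only excluded order is $\tau=3/(3-\sqrt{7/2})\approx2.657$. Theorems~\ref{th:bern} and \ref{th:sharp} thus cover this closed loop for the Mat\'ern orders $2.5$, $3.5$, and $4.5$ used in \cite{niu}. The law $\lambda_{\min}(\mathbb A_N)\asymp h^{4\tau-2}$ is consistent with the faster growth of condition numbers reported there for smoother kernels. Theorems~\ref{th:local} and \ref{th:global} require $\tau>5$, which is smoother than those kernels. For such $\tau$, the former applies on the square, and the latter applies for every $\bar c>0$.

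\section{Conclusion}

Under the hypotheses of Theorem~\ref{th:bern}, the Bernstein inequality postulated for tailored native spaces holds for Mat\'ern kernels, with the optimal rate function $q^\tau$. It controls the critic, the quadrature, and the tailored actor together. For nonresonant $\tau>n+3$, it leads to error, stability, and cost bounds that are uniform in the iteration number, on every compact sublevel set near which the optimal value function is smooth.

Several limitations remain. The exponent $\nu$ is one less than the standard worst-case rate for uniform approximation of gradients in $H^\tau$, and we do not claim that it is sharp. The thresholds $\bar h$ and $\bar\gamma$ rest on a compactness argument and are not computed. We do not know whether nonresonance is necessary. Gaussian kernels, the collocation critic (C1) of \cite{niu}, and nonsmooth value functions are not covered.

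\section{Appendices}\label{sec:app}

\subsection{Elements of Sobolev Spaces}

For $0<h\le1$, let $\|F\|_{\alpha,h}\triangleq\|(1-h^2\Delta)^{\alpha/2}F\|_{L^2}$ and $\calM_hF(x)\triangleq\sup_{|y-x|\le h}|F(y)|$. The constants below, and the meaning of ``small $h$,'' depend on $\Omega$ only through its diameter and Lipschitz character.

\smallskip\noindent(S1) \emph{Extension} \cite[Ch.~VI]{stein}. There is a linear extension $F|_\Omega\mapsto\tilde F$ that is bounded from $H^\alpha(\Omega)$ to $H^\alpha$ for every $\alpha\ge0$. Hence $\|\tilde F\|_{\alpha,h}\le C(\|F\|_\Omega+h^\alpha\|F\|_{H^\alpha(\Omega)})$.

\smallskip\noindent(S2) \emph{Sampling.} If $\alpha>n/2$, then
\[
h^{n/2}\|F\|_{L^\infty}+\|\calM_hF\|_{L^2}\le C\|F\|_{\alpha,h},\qquad q^n\sum_j|F(\xi_j)|^2\le C\|F\|_{\alpha,q}^2.
\]
To see this, scale to $h=1$ and let $\varphi\in C_c^\infty$ equal $1$ on the unit ball. Sobolev embedding gives $\calM_1F(x)\le C\|\varphi(\cdot-x)F\|_{H^\alpha}$. By Plancherel's theorem, the integral over $x$ of the square of the right side is a constant multiple of
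\[
\iint\langle\omega\rangle^{2\alpha}|\hat\varphi(\omega-\omega')|^2|\hat F(\omega')|^2\,{\rm d}\omega\,{\rm d}\omega'\le C\|F\|_{H^\alpha}^2.
\]
The bound on the sum follows because the open balls of radius $q$ around the centers are disjoint.

\smallskip\noindent(S3) \emph{Scattered zeros} \cite{nww05,arcangeli}. Let $\alpha>n/2$, and let $z\in H^\alpha(\Omega)$ vanish on a set with fill distance at most $h$, where $h$ is small. Then, for $0\le\alpha'\le\alpha$,
\[
\|z\|_{H^{\alpha'}(\Omega)}\le Ch^{\alpha-\alpha'}\|z\|_{H^\alpha(\Omega)},\qquad\|z\|_{C(\Omega)}\le Ch^{\alpha-n/2}\|z\|_{H^\alpha(\Omega)}.
\]
The case $\alpha'=0$ implies the other bounds through (S1) and (S2).

\smallskip\noindent(S4) \emph{Extrapolation.} If $\alpha>n/2+1$ and $h$ is small, then
\[
\|F\|_{C(\Omega^h)}+h\|F\|_{C^1(\Omega^h)}\le C\left(\|F\|_{C(\Omega)}+h^{\alpha-n/2}\|F\|_\alpha\right).
\]
Indeed, consider a ball of radius $2h$ centered in $\Omega$. By \cite{dupont} and Sobolev embedding, $F$ differs on this ball from a polynomial of degree less than $\alpha$ by at most $Ch^{\alpha-n/2}\|F\|_\alpha$, in the norm $\|\cdot\|_{C^0}+h\|\cdot\|_{C^1}$. The intersection of the ball with $\Omega$ contains a ball of radius $ch$. The maximum of the polynomial on the smaller ball controls its norm on the larger one.

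\smallskip\noindent(S5) \emph{Orthogonality.} If $u,y\in H^\tau$, $\Lambda^{2\tau}u$ is supported in $\Omega$, and $y=0$ on $\Omega$, then $(u,y)_\tau=0$. This holds because $y$ is a limit in $H^\tau$ of functions in $C_c^\infty(\RR^n\setminus\Omega)$ \cite[Th.~3.29]{mclean}.

\subsection{Elements of Pseudodifferential Calculus}

The class $S^k$ consists of the smooth functions $\sigma(x,\omega)$ with $|\partial_x^i\partial_\omega^j\sigma|\le C_{ij}\langle\omega\rangle^{k-|j|}$ for all multi-indices $i,j$. Define
\[
\Op(\sigma)u(x)\triangleq(2\pi)^{-n}\int e^{ix^\T\omega}\sigma(x,\rho\omega)\hat u(\omega)\,{\rm d}\omega,
\]
so that $\Op(\Gamma_0)=\Lambda^{2\tau}$. The following facts hold uniformly in $\rho\in(0,1]$, and for symbols in bounded subsets of their classes. See \cite[Chs.~4, 9, 14]{zworski} or \cite[App.~E]{dz}.

\smallskip\noindent(P1) If $\sigma\in S^k$, then $\|\Op(\sigma)u\|_{\alpha-k}\le C_0\|u\|_\alpha$.

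\smallskip\noindent(P2) If $\sigma\in S^k$ and $\sigma'\in S^{k'}$, then
\[
\Op(\sigma)\Op(\sigma')=\Op\big(\sigma\sigma'-i\rho(\nabla_\omega\sigma)^\T\nabla_x\sigma'+\rho^2\sigma''\big),
\]
with $\sigma''$ bounded in $S^{k+k'-2}$.

\smallskip\noindent(P3) (Sharp G\aa rding inequality.) If $\sigma\in S^{2\tau}$ is nonnegative, then
\[
\operatorname{Re}(\Op(\sigma)u,u)\ge-C_0\rho\|u\|_{\tau-1/2}^2\ge-C_0\rho\|u\|_\tau\|u\|_{\tau-1}.
\]

\noindent(P4) Let $\psi$ and $\psi'$ be smooth, bounded with all derivatives, and have supports at a positive distance from each other. Then $\psi\Op(\sigma)\psi'$ is bounded between any two of the spaces $H^\alpha$.

\end{document}
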